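\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\rmH}{\mathrm H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bq}{\mathbf q}
\newcommand{\fF}{\mathfrak F}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
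\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\numberwithin{equation}{section}

\title{Quantum thermodynamics without Slater's condition:\\ duality and sharp growth of the multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study convex regularizations of the ground state energy of a finite-dimensional quantum system with prescribed expectation values, at a fixed positive temperature. Caputo, Gerolin, Monina, Pelikh and Portinale proved duality and the existence of dual maximizers when some admissible state has full rank. We treat all the remaining feasible problems, and ask how large a multiplier must be to come within $\delta$ of the optimal value. For every regularization with infinite slope at zero and every Hamiltonian, the answer is
$\delta\,[(L(\delta)/\delta)^{1/w}+\delta^{-2/\tau}]$,
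up to data-dependent constant factors in the size and in the accuracy. The function $L$ is read off from the regularization, $w$ from the constraints, and $\tau$ from the off-diagonal block of the effective Hamiltonian. For regularizations with finite slope at zero the same expression is an upper bound, and for each system of constraints it is attained by some Hamiltonian. We determine all pairs $(w,\tau)$ that occur, and all possible orders of growth for the von Neumann and the quadratic regularizations.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $H,Q_0,\dots,Q_M$ be Hermitian operators on a Hilbert space $\cH$ of finite dimension $d$, with $Q_0>0$. Let $\bq=(q_0,\dots,q_M)$ be a vector of outcomes, $\eps>0$ a temperature, and $\varphi$ a continuous, convex, superlinear function on $[0,\infty)$. We consider the problem
\begin{equation}\label{eq:primal}
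\fF_\eps:=\inf\{F_\eps(\pi):\pi\in\Adm\},\qquad F_\eps(\pi):=\Tr[H\pi]+\eps\Tr[\varphi(\pi)],
\end{equation}
on the set $\Adm:=\{\pi\ge0:\Tr[Q_i\pi]=q_i,\ 0\le i\le M\}$ of admissible states. With $\psi=\varphi^*$ and $\alpha\cdot\bQ=\sum_i\alpha_iQ_i$, the dual functional is
\begin{equation}\label{eq:dual}
D_\eps(\alpha):=\alpha\cdot\bq-\eps\Tr[\psi(W_\alpha/\eps)],\qquad W_\alpha:=\alpha\cdot\bQ-H,\qquad \alpha\in\R^{M+1}.
\end{equation}

For $\varphi(z)=z\log z$ this is the free energy problem studied in \cite{LMPW}, and the multipliers $\alpha_i$ are chemical potentials. General regularizations are the subject of the main theorem of Caputo, Gerolin, Monina, Pelikh and Portinale \cite[Theorem 2.5]{CGMPP}, which extends the results of \cite{CGMP} on quantum optimal transport. It assumes $\psi\in C^1$ and Slater's condition,
\begin{equation}\label{eq:slater}
\Adm\text{ contains a positive definite operator}.
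\end{equation}
It concludes that $\sup D_\eps=\fF_\eps$, that the supremum is attained, and that $\psi'(W_\alpha/\eps)$ solves \eqref{eq:primal} for each maximizer $\alpha$.

Condition \eqref{eq:slater} fails in ordinary situations. It suffices that a marginal in a transport problem has a kernel, or that the prescribed value of a nonscalar observable is its extreme eigenvalue. It is observed in \cite{CGMPP} that the optimal values still agree in that case, while maximizers may fail to exist. The natural substitute for an existence theorem is then an estimate of
\begin{equation}\label{eq:R}
R(\delta):=\inf\{1+|\alpha|:D_\eps(\alpha)\ge\fF_\eps-\delta\}\qquad\text{as }\delta\to0^+.
\end{equation}
A maximizer exists exactly when $R$ is bounded. Moreover, a bound on the multipliers is an input to the algorithms of \cite{LMPW} and governs their running time.

In the commutative case much is known. Csisz\'ar and Mat\'u\v s \cite{CM} developed the qualitative theory for general $\varphi$ without constraint qualification. For the Shannon entropy, Straszak and Vishnoi \cite{SV} proved $R(\delta)=O(\log(1/\delta))$, with explicit constants for integer data. In the quantum case, Weis \cite{Weis} described the states that are limits of Gibbs states in relative entropy, which is the qualitative side of our question for the von Neumann entropy. The closest quantitative results are the error bounds for semidefinite systems due to Sturm \cite{Sturm}, see also \cite{SWW,NLL}. They are expressed through the singularity degree, that is, the number of steps of the facial reduction procedure of Borwein and Wolkowicz \cite{BW}. Such bounds lead to upper estimates for $R$, but the exponent they give can be exponentially too large (Remark~\ref{rem:sturm}).

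In this paper we remove \eqref{eq:slater} and prove matching upper and lower bounds for $R$. They match for each individual problem when $\varphi'(0^+)=-\infty$. For the other regularizations they match for the worst Hamiltonian of each system of constraints. To our knowledge, no such estimate is in the literature, even for the von Neumann entropy. The temperature is fixed throughout, and our constants depend on it and on the data in a way that we do not track.

\subsection{Contributions and organization of the paper}

The results are stated in Section~\ref{sec:setting}. The other sections are as follows.

\smallskip\noindent
\textbf{Reduced problem and weights (Section~\ref{sec:prelim}).}
We compress the problem to the common support of the admissible states. We also construct an auxiliary operator $G$, which measures how much mass a nearly admissible state can place in each direction outside this support. Its least positive eigenvalue is called $w$. The least eigenvalue at which $W_\alpha$ cannot be decoupled from the support is called $\tau$.

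\smallskip\noindent
\textbf{Duality and growth of the multipliers (Section~\ref{sec:duality}).}
Suppose that the problem is feasible and \eqref{eq:slater} fails. If $\varphi'(0^+)=-\infty$, we prove
\[
c\,\Lambda(\delta)\le R(\delta)\le C\,\Lambda(\delta/d),\qquad
\Lambda(\delta)=\delta\Big[\Big(\frac{L(\delta)}{\delta}\Big)^{1/w}+\Big(\frac1\delta\Big)^{2/\tau}\Big],
\]
where $L$ inverts the left tail of $\psi$. Neither $\varphi$ nor $\psi$ needs to be differentiable. The upper bound holds for all $\varphi$, and so does the lower bound for a suitable $H$.

\smallskip\noindent
\textbf{Possible orders of growth (Section~\ref{sec:range}).}
We find all pairs $(w,\tau)$. For the von Neumann entropy, when \eqref{eq:slater} fails, the possible orders of $R$ are exactly
\[
\log(1/\delta),\qquad \delta^{-a},\qquad \delta^{-a}\log^{1+a}(1/\delta)\qquad(a\ge1\text{ rational}).
\]
Thus the logarithmic bound of the commutative theory either holds or fails by at least a full power of $\delta$. For the quadratic regularization the possible orders are $\delta^{-a}$ with any rational $a\ge0$.

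\smallskip\noindent
\textbf{Computational consequences (Section~\ref{sec:appl}).}
For these two regularizations we obtain the order of the number of gradient ascent steps whenever $R$ grows polynomially. We then compute the exponents in quantum state tomography of a qubit and in quantum optimal transport.

\section{Setting and statement of the main results}\label{sec:setting}

The space $\cH$ is complex. We write $\rmH(\cH)$ for the Hermitian operators, $\rmH_\ge(\cH)$ for the positive semidefinite ones, and $\cV$ for the real span of the $Q_i$. Spaces of operators carry the real scalar product $\langle A,B\rangle=\re\Tr[A^*B]$ and its norm $\|\cdot\|$. Vectors carry the Euclidean norm $|\cdot|$. Positive constants $c,C$ may depend on $(H,\bQ,\bq,\varphi,\eps)$, but not on the variables $\alpha,\delta,\eta$. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$.

Our standing assumptions are
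\begin{equation}\label{eq:ass}
\begin{gathered}
\varphi:[0,\infty)\to\R\text{ is continuous and convex},\qquad \lim_{z\to\infty}\varphi(z)/z=\infty,\\
Q_0>0,\qquad q_0>0,\qquad \Adm\ne\emptyset .
\end{gathered}
\end{equation}
Then $\Adm$ is compact and \eqref{eq:primal} has a minimizer. The function $\psi(t)=\sup_{z\ge0}\{tz-\varphi(z)\}$ is finite, convex, nondecreasing and superlinear, and it tends to $-\varphi(0)$ at $-\infty$. We set
\begin{equation}\label{eq:L}
L(\delta):=\min\big\{s\ge1:\eps\big(\psi(-s/\eps)+\varphi(0)\big)\le\delta\big\}.
\end{equation}
We call $\varphi$ \emph{steep} if $\varphi'(0^+)=-\infty$, or equivalently if $\psi>-\varphi(0)$ everywhere. This is the case whenever $\psi$ is strictly convex. If $\varphi$ is steep then $L(\delta)\to\infty$ as $\delta\to0$, and otherwise $L$ is bounded. For example, $L\asymp\log(1/\delta)$ for $z\log z$, and $L\asymp\delta^{1-1/s}$ for $z^2-z^s$ with $0<s<1$. The function $z^2/2$ is not steep.

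Fix $\pi_0\in\Adm$ of maximal rank. By convexity, $\cH_0:=\ran\pi_0\neq\{0\}$ contains the range of every admissible state. Put $\cH_1:=\cH_0^\perp$, so that \eqref{eq:slater} means $\cH_1=\{0\}$. The blocks of an operator $X$ are denoted by $X_{ij}:\cH_j\to\cH_i$. Operators on $\cH_0$ are extended by zero when convenient. We define
\begin{gather*}
D^0_\eps(\alpha):=\alpha\cdot\bq-\eps\Tr_{\cH_0}\big[\psi\big((W_\alpha)_{00}/\eps\big)\big],\\
\cM:=\operatorname{argmax}D^0_\eps,\qquad
\cN:=\{\beta\in\R^{M+1}:(\beta\cdot\bQ)_{00}=0\}.
\end{gather*}
The set $\cM$ is nonempty and invariant under translations by $\cN$ (Lemma~\ref{lem:reduced}). Finally, the nearly admissible states are
\[
\Adm_\eta:=\big\{X\in\rmH_\ge(\cH):\big|(\Tr[Q_iX]-q_i)_{i=0}^M\big|\le\eta\big\},\qquad 0<\eta\le1 .
\]

\begin{prop}[Weights]\label{prop:weights}
Assume \eqref{eq:ass}. There is a unique $G\in\rmH(\cH)$ such that, for some $c,C>0$ and all small $\eta$,
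\begin{equation}\label{eq:weights}
X\le C\eta^G\ \text{ for every }X\in\Adm_\eta,\qquad X_\eta\ge c\,\eta^G\ \text{ for some }X_\eta\in\Adm_\eta .
\end{equation}
Its eigenvalues are rational numbers in $[0,1]$, and $\ker G=\cH_0$.
\end{prop}

\begin{defin}[Exponents]\label{def:exp}
Suppose that \eqref{eq:slater} fails. Let $w$ be the least positive eigenvalue of $G$, and let $E_t$ be the spectral projection of $G$ for the interval $(0,t]$. Set
\begin{align*}
\tau&:=\min\{t>0: E_t(W_\alpha)_{10}\ne0\text{ for every }\alpha\in\cM\},\\
\tau_*&:=\min\{t>0:\text{some }B:\cH_0\to\ran E_t\text{ is not of the form }E_t(\beta\cdot\bQ)_{10},\ \beta\in\cN\},
\end{align*}
where $B$ ranges over linear operators and $\min\emptyset=\infty$. With the convention $2/\infty=0$, put
\begin{equation}\label{eq:Lambda}
\Lambda_{w,\tau}(\delta):=\delta\big[(L(\delta)/\delta)^{1/w}+\delta^{-2/\tau}\big].
\end{equation}
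\end{defin}

Each of $\tau,\tau_*$ is a positive eigenvalue of $G$ or is infinite. The numbers $w$ and $\tau_*$ depend only on $(\bQ,\bq)$. Here is the main result.

\begin{theo}[Duality and growth of the multipliers]\label{thm:main}
Assume \eqref{eq:ass}.
\begin{itemize}
\item[1)] (Duality) We have $\sup D_\eps=\fF_\eps$. The supremum is attained if \eqref{eq:slater} holds.
\item[2)] (Minimizers) If $\psi\in C^1$, then \eqref{eq:primal} has a unique minimizer $\pi^\eps$, and
\[
\pi^\eps=\psi'\big((W_\alpha)_{00}/\eps\big)\oplus0=\lim_{n\to\infty}\psi'(W_{\alpha_n}/\eps)
\]
for every $\alpha\in\cM$ and every maximizing sequence $(\alpha_n)$ of $D_\eps$.
\end{itemize}
Suppose now that \eqref{eq:slater} fails. Then the following hold for all small $\delta>0$.
\begin{itemize}
\item[3)] (Upper bound) $R(\delta)\le C\,\Lambda_{w,\tau}(\delta/d)$.
\item[4)] (Lower bound) If $\varphi$ is steep, then $R(\delta)\ge c\,\Lambda_{w,\tau}(\delta)$. If $\varphi$ is not steep, the same is true provided that $\tau\le2w$ and some minimizer has range $\cH_0$.
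\end{itemize}
\end{theo}

Items 1) and 2) are within reach of standard convex analysis, see \cite[Remark 2.6]{CGMPP}, and are included to give a complete statement. The new content is in 3) and 4). In the examples of $\varphi$ given above $L(\delta/d)\asymp L(\delta)$, so the two bounds differ only by a constant factor.

For non-steep $\varphi$ the lower bound is false for some Hamiltonians (Remark~\ref{rem:nonsteep}). It is nevertheless sharp for every system of constraints.

\begin{theo}[Worst Hamiltonian]\label{thm:worst}
Assume \eqref{eq:ass} and suppose that \eqref{eq:slater} fails. For every $H$ we have $\tau\ge\tau_*$, and hence $R(\delta)\le C\Lambda_{w,\tau_*}(\delta/d)$ for small $\delta$. For some $H$ we have $\tau=\tau_*$ and $R(\delta)\ge c\Lambda_{w,\tau_*}(\delta)$ for small $\delta$. In particular, $D_\eps$ has a maximizer for every $H$ if and only if $\varphi$ is not steep, $w=1$ and $\tau_*=\infty$.
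\end{theo}

The last assertion is the counterpart at positive temperature of Pataki's characterization of well-behaved semidefinite systems \cite{Pataki}. Next we describe the exponents that occur.

\begin{theo}[Range of the exponents]\label{thm:range}
Assume \eqref{eq:ass} and suppose that \eqref{eq:slater} fails. Then $w=1$ if and only if $\cV$ contains an operator $Y\ge0$ with kernel $\cH_0$, that is, if and only if the singularity degree is one. In all cases
\begin{equation}\label{eq:range}
w\in\{1\}\cup\big(\mathbb Q\cap(0,\tfrac12]\big),\qquad \tau\in\big(\mathbb Q\cap[w,1]\big)\cup\{\infty\}.
\end{equation}
Conversely, for any $\varphi$ as in \eqref{eq:ass} and any $\eps>0$, each pair in \eqref{eq:range} arises from some data $(\cH,H,\bQ,\bq)$.
\end{theo}

\begin{cor}[Von Neumann and quadratic regularizations]\label{cor:lists}
Assume \eqref{eq:ass} and suppose that \eqref{eq:slater} fails.
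\begin{itemize}
\item[1)] If $\varphi(z)=z\log z$, there is $\kappa\in(0,\infty)$ such that
\[
R(\delta)\sim\begin{cases}\kappa\,\delta^{1-2/\tau}&\text{if }\tau<2w,\\ \kappa\,\delta^{1-1/w}\log^{1/w}(1/\delta)&\text{if }\tau\ge2w.\end{cases}
\]
The orders that occur are exactly $\log(1/\delta)$, $\delta^{-a}$ and $\delta^{-a}\log^{1+a}(1/\delta)$, with $a\ge1$ rational.
\item[2)] If $\varphi(z)=z^2/2$, then $R(\delta)\sim\kappa\,\delta^{-a}$ for some $\kappa>0$ and some rational $a$ with $0\le a\le\max\{1/w,2/\tau\}-1$. Every rational $a\ge0$ occurs for suitable data.
\end{itemize}
\end{cor}

For the von Neumann entropy, put $\sigma_\alpha=\exp(W_\alpha/\eps-\Id)$. A direct computation gives
\[
\fF_\eps-D_\eps(\alpha)=\eps\Tr[\pi^\eps\log\pi^\eps-\pi^\eps\log\sigma_\alpha-\pi^\eps+\sigma_\alpha].
\]
Item 1) therefore gives the size of the chemical potentials needed to approximate the equilibrium state, in relative entropy, by operators of Gibbs form.

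\section{Preliminaries}\label{sec:prelim}

Replacing $(\varphi,\eps)$ by $(\eps(\varphi-\varphi(0)),1)$ shifts $F_\eps$ and $D_\eps$ by the same constant, and leaves $L$, $R$, $\cM$ and $\psi'(W/\eps)$ unchanged. In the proofs of the theorems we therefore assume
\[
\eps=1,\qquad\varphi(0)=0,\qquad\text{so that}\quad \psi\ge0,
\]
and we drop the index $\eps$. Write $\Phi(X)=\Tr[\varphi(X)]$ and $\Psi(W)=\Tr[\psi(W)]$, on whichever space the operator acts. The function $\Phi$ is convex, and strictly convex if $\varphi$ is \cite[Theorem 2.10]{Carlen}. By \cite[Proposition 3.1]{CGMPP},
\begin{equation}\label{eq:legendre}
\Psi(W)=\max_{X\ge0}\{\langle W,X\rangle-\Phi(X)\},
\end{equation}
and the only maximizer is $\psi'(W)$ when $\psi\in C^1$. Formula \eqref{eq:legendre} shows that $\Psi$ is nondecreasing in the operator order. Restricting it to block diagonal $X$ gives $\Psi(W)\ge\Psi(W_{00})+\Psi(W_{11})$, that is,
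\begin{equation}\label{eq:pinch}
D(\alpha)\le D^0(\alpha)-\Psi\big((W_\alpha)_{11}\big).
\end{equation}
For any minimizer $\pi$ we also have
\begin{equation}\label{eq:gap}
\gap(\alpha):=\fF-D(\alpha)=\Phi(\pi)+\Psi(W_\alpha)-\langle W_\alpha,\pi\rangle\ge0 .
\end{equation}

\begin{lem}[Reduced problem]\label{lem:reduced}
The function $D^0$ attains its maximum, which equals $\fF$. It is invariant under translations by $\cN$, and the set $\{\alpha'\in\cN^\perp:D^0(\alpha')\ge\fF-1\}$ is compact. If $\varphi$ is steep, every minimizer of \eqref{eq:primal} has range $\cH_0$.
\end{lem}

\begin{proof}
Since $\alpha\cdot\bq=\langle\alpha\cdot\bQ,\pi_0\rangle$, formula \eqref{eq:legendre} on $\cH_0$ gives
\begin{equation}\label{eq:D0}
D^0(\alpha)=\min_{X\in\rmH_\ge(\cH_0)}\{F(X)+\langle S,\pi_0-X\rangle\},\qquad S:=(\alpha\cdot\bQ)_{00}.
\end{equation}
This proves the invariance. It also identifies $D^0$ as the Lagrange dual function of \eqref{eq:primal}, regarded as a problem on $\rmH_\ge(\cH_0)$. The constraints are affine and are satisfied by the interior point $\pi_0$ of that cone. Hence a Lagrange multiplier exists \cite[Theorem 28.2]{Rock}, which is the first assertion.

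Let $\omega$ be the least positive eigenvalue of $\pi_0$. For $S\neq0$, the choice $X=\pi_0+\omega S/\|S\|$ in \eqref{eq:D0} yields $D^0(\alpha)\le C-\omega\|S\|$. Compactness follows, because $\alpha\mapsto S$ is injective on $\cN^\perp$.

Finally, let $\alpha\in\cM$. Every minimizer $\pi$ attains the minimum in \eqref{eq:D0}. If $u\in\cH_0\cap\ker\pi$ is a unit vector, comparison with $\pi+z\proj u$ gives $\varphi(z)\ge z\mel u{W_\alpha}u$ for all $z>0$. Thus $\varphi$ is not steep.
\end{proof}

We shall use three standard facts about semialgebraic sets \cite{BCR,vdD}. Sets and functions defined from them by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ is given near $0$ by a convergent Puiseux series, whose exponents are bounded below and are rational with a common denominator.

The first inequality in \eqref{eq:weights} is a sharp form of Sturm's block estimates \cite{Sturm}. The idea of describing a degenerate convex object by a flag of subspaces with weights appears in the work of Schulz on convex hypersurfaces of finite type \cite{Schulz}.

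\begin{proof}[Proof of Proposition~\ref{prop:weights}]
\underline{Step 1: construction of $G$.}
The sets $\Adm_\eta$ are convex and compact, and they increase with $\eta$. They contain $\pi_0+c\eta\Id$. Therefore
\[
N_\eta(\xi):=\max_{X\in\Adm_\eta}\mel\xi X\xi^{1/2}
\]
is a norm on $\cH$, nondecreasing in $\eta$, with $c\eta^{1/2}|\xi|\le N_\eta(\xi)\le C|\xi|$. It is semialgebraic in $(\eta,\xi)$. For each fixed $\xi\ne0$ there is thus a rational $v(\xi)\in[0,1]$ with $N_\eta(\xi)^2\asymp\eta^{v(\xi)}$. Put $v(0)=\infty$.

By the triangle inequality, the sets $\{v\ge t\}$ form a decreasing family of subspaces. In particular $v$ takes finitely many values. Let $G$ be the Hermitian operator whose spectral subspace for $[t,\infty)$ is $\{v\ge t\}$, for every $t$. Then $v(\xi)$ is the least eigenvalue of $G$ along which $\xi$ has a nonzero component. Hence
\begin{equation}\label{eq:fixed}
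N_\eta(\xi)\asymp|\eta^{G/2}\xi|\qquad\text{for each fixed }\xi,
\end{equation}
with constants that may depend on $\xi$. Expanding $\xi$ in an eigenbasis of $G$, we get $N_\eta(\xi)\le C|\eta^{G/2}\xi|$ uniformly in $\xi$. This is the first inequality in \eqref{eq:weights}.

By compactness, $N_\eta(\xi)^2\to\max_{\pi\in\Adm}\mel\xi\pi\xi$. So $\{v>0\}=\cH_1$ and $\ker G=\cH_0$. Any operator satisfying \eqref{eq:weights} satisfies \eqref{eq:fixed} and hence has the spectral subspaces above. This proves uniqueness.

\underline{Step 2: the lower bound in \eqref{eq:fixed} is uniform.}
The function
\[
\mu(\eta):=\min\{N_\eta(\xi):|\eta^{G/2}\xi|=1\}
\]
is bounded and semialgebraic, so it has a limit at $0$. Suppose that this limit is zero. Select a semialgebraic curve of minimizers and expand it as
\[
\xi(\eta)=\zeta(\eta)+o(1),\qquad\zeta(\eta)=\sum_{j=1}^n\eta^{r_j}\xi_j,
\]
with distinct exponents $r_j\le0$ and fixed vectors $\xi_j$. Both norms in \eqref{eq:fixed} are at most $C|\cdot|$, so $N_\eta(\zeta(\eta))\to0$ and $|\eta^{G/2}\zeta(\eta)|\to1$. By monotonicity,
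\[
N_\eta\big(\zeta(2^l\eta)\big)\le N_{2^l\eta}\big(\zeta(2^l\eta)\big)\to0,\qquad l=0,\dots,n-1 .
\]
The Vandermonde matrix $(2^{lr_j})_{l,j}$ is invertible. Each $\eta^{r_j}\xi_j$ is therefore a linear combination of the vectors $\zeta(2^l\eta)$, with coefficients independent of $\eta$. It follows that $\eta^{r_j}N_\eta(\xi_j)\to0$. By \eqref{eq:fixed}, also $\eta^{r_j}|\eta^{G/2}\xi_j|\to0$. Summing over $j$ gives $|\eta^{G/2}\zeta(\eta)|\to0$, a contradiction. Thus $\mu(\eta)\ge c$ for small $\eta$.

\underline{Step 3: construction of $X_\eta$.}
Every density matrix $\rho$ dominates $\proj\xi/d$ for some unit vector $\xi$. By the minimax theorem,
\[
\max_{X\in\Adm_\eta}\lambda_{\min}\big(\eta^{-G/2}X\eta^{-G/2}\big)
=\min_\rho\max_{X\in\Adm_\eta}\big\langle\rho,\eta^{-G/2}X\eta^{-G/2}\big\rangle\ge\frac{\mu(\eta)^2}d .
\]
A maximizer on the left is the required $X_\eta$.
\end{proof}

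For the rest of this section suppose that \eqref{eq:slater} fails. By \eqref{eq:weights}, the operators $\eta^{-G/2}X\eta^{-G/2}$ are bounded. Hence
\begin{equation}\label{eq:blocks}
\|\eta^{-G/2}X_{10}\|\le C,\qquad\|X_{11}\|\le C\eta^w\qquad\text{for }X\in\Adm_\eta .
\end{equation}
Put $\Gamma_\eta:=(X_\eta)_{11}$. Then $\Gamma_\eta\ge c\eta^G$ on $\cH_1$, and $\Tr\Gamma_\eta\ge c\eta^w$.

The block $(X_\eta)_{10}$ can be as large as $\eta^{w/2}$. The next lemma replaces it by a block of size $\eta^w$ that the multipliers in $\cN$ cannot distinguish from it. This is what allows us to separate the two terms of \eqref{eq:Lambda}. The uniform bound on scaled projections in its proof is an elementary relative of the one in \cite{Stewart}.

\begin{lem}[Test operators]\label{lem:test}
For small $\eta$ there is $Z_\eta:\cH_0\to\cH_1$ such that $\|\eta^{-G/2}Z_\eta\|\le C$, $\|Z_\eta\|\le C\eta^w$, and
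\begin{equation}\label{eq:test}
\big|2\langle(\beta\cdot\bQ)_{10},Z_\eta\rangle+\langle(\beta\cdot\bQ)_{11},\Gamma_\eta\rangle\big|\le\eta|\beta|\qquad\text{for all }\beta\in\cN .
\end{equation}
\end{lem}

\begin{proof}
For $\beta\in\cN$ we have $\beta\cdot\bq=\langle\beta\cdot\bQ,\pi_0\rangle=0$, so $|\langle\beta\cdot\bQ,X_\eta\rangle|\le\eta|\beta|$. Thus \eqref{eq:test} holds with $(X_\eta)_{10}$ in place of $Z_\eta$.

Let $\cL$ be the real vector space of operators $\cH_0\to\cH_1$. Let $\cT$ be the orthogonal complement of $\{(\beta\cdot\bQ)_{10}:\beta\in\cN\}$ in $\cL$. Denote the positive eigenvalues of $G$ by $t_1<\dots<t_m$, and set $\cL_i=\{Z\in\cL:E_{t_i}Z=Z\}$ and $\cL_0=\{0\}$. Choose subspaces $\mathcal C_i\subset\cL_i$ with
\[
\cL_i+\cT=(\cL_{i-1}+\cT)\oplus\mathcal C_i .
\]
Let $J$ be the projection onto $\mathcal C_1\oplus\dots\oplus\mathcal C_m$ along $\cT$. By construction $J\cL_i\subset\cL_i$. We put $Z_\eta:=J\big((X_\eta)_{10}\big)$. It differs from $(X_\eta)_{10}$ by an element of $\cT$, so \eqref{eq:test} holds.

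If $Z$ has range in the eigenspace of $t_i$, then $JZ\in\cL_i$ and
\[
\|\eta^{-G/2}J(\eta^{G/2}Z)\|=\eta^{t_i/2}\|\eta^{-G/2}JZ\|\le\|JZ\|.
\]
The maps $Z\mapsto\eta^{-G/2}J(\eta^{G/2}Z)$ are therefore uniformly bounded on $\cL$. The first estimate now follows from \eqref{eq:blocks}.

The seminorms $\|JZ\|$ and $\sup\{|\langle(\beta\cdot\bQ)_{10},Z\rangle|:\beta\in\cN,\ |\beta|\le1\}$ have the same kernel $\cT$, so they are equivalent. At $Z=Z_\eta$ the first equals $\|Z_\eta\|$. By \eqref{eq:test}, the second is at most $C(\eta+\|\Gamma_\eta\|)\le C\eta^w$.
\end{proof}

\section{Duality and growth of the multipliers}\label{sec:duality}

Until the proof of Theorem~\ref{thm:main} we suppose that \eqref{eq:slater} fails. We abbreviate $\Lambda=\Lambda_{w,\tau}$, and note that $\Lambda(\delta)\ge L(\delta)\ge1$ for $\delta\le1$. We begin with the construction of good multipliers.

\begin{lem}[Majorants]\label{lem:major}
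Let $K\in\rmH(\cH)$ satisfy $K_{00}=0$ and $\langle K,X\rangle\le\delta$ for all $X\in\Adm_\eta$. Then there is $\gamma\in\R^{M+1}$ with
\[
\gamma\cdot\bQ\ge K,\qquad\gamma\cdot\bq\le\delta,\qquad|\gamma|\le\delta/\eta .
\]
\end{lem}

\begin{proof}
For small $s>0$, the operator $\pi_0+s\Id$ is positive definite and violates the constraints by less than $\eta$. Fenchel's duality theorem \cite[Corollary 31.2.1]{Rock} then gives
\[
\max_{X\in\Adm_\eta}\langle K,X\rangle=\min\{\gamma\cdot\bq+\eta|\gamma|:\gamma\cdot\bQ\ge K\},
\]
with the minimum attained. At a minimizer, $\gamma\cdot\bq=\langle\gamma\cdot\bQ,\pi_0\rangle\ge\langle K,\pi_0\rangle=0$. Both terms on the right are thus nonnegative, and their sum is at most $\delta$.
\end{proof}

\begin{prop}[Upper bound]\label{prop:upper}
For small $\delta$ we have $R(d\delta)\le C\Lambda(\delta)$.
\end{prop}

\begin{proof}
Since $E_t$ takes finitely many values, there is $\bar\alpha\in\cM$ such that $\bar W:=W_{\bar\alpha}$ satisfies $E_t\bar W_{10}=0$ for all $t<\tau$. Hence $\|\eta^{G/2}\bar W_{10}\|\le C\eta^{\tau/2}$. If $\tau=\infty$, then $\bar W_{10}=0$ and the terms $\eta^{\tau/2}$ are to be omitted. Write $L=L(\delta)$ and set
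\[
K:=\bar W-\big(\bar W_{00}\oplus(-L\Id)\big).
\]
By \eqref{eq:blocks}, every $X\in\Adm_\eta$ satisfies
\[
\langle K,X\rangle=2\langle\bar W_{10},X_{10}\rangle+\langle\bar W_{11}+L\Id,X_{11}\rangle\le C\big(\eta^{\tau/2}+L\eta^w\big).
\]
Take $\eta=\theta\delta/\Lambda(\delta)$, so that $\eta\le\theta(\delta/L)^{1/w}$ and $\eta\le\theta\delta^{2/\tau}$. If the constant $\theta>0$ is small enough, then $\langle K,X\rangle\le\delta$ on $\Adm_\eta$.

Let $\gamma$ be given by Lemma~\ref{lem:major} and put $\alpha=\bar\alpha-\gamma$. Then $1+|\alpha|\le C\Lambda(\delta)$ and $W_\alpha\le\bar W_{00}\oplus(-L\Id)$. Since $\Psi$ is monotone, $\dim\cH_1\le d-1$ and $\psi(-L)\le\delta$, we obtain
\[
D(\alpha)\ge D^0(\bar\alpha)-\gamma\cdot\bq-(d-1)\psi(-L)\ge\fF-d\delta .\qedhere
\]
\end{proof}

We turn to the lower bound. The following lemma restricts the shape of every nearly optimal $W_\alpha$. Its main inequality uses only the unitary invariance of $\Phi$, which is why no smoothness is needed.

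\begin{lem}[Near maximizers]\label{lem:near}
Let $\gap(\alpha)\le\delta\le1$ and $W=W_\alpha$. Write $\alpha=\alpha'+\beta$ with $\alpha'\in\cN^\perp$ and $\beta\in\cN$.
\begin{itemize}
\item[1)] We have $|\alpha'|\le C$ and $\Psi(W_{11})\le\delta$.
\item[2)] If $\tau<\infty$ and $\delta$ is small, then $\|E_\tau W_{10}\|\ge c$.
\item[3)] If some minimizer has range $\cH_0$, there is a constant $C_0>0$ such that
\[
A:=C_0\Id-W_{11}\ge0\qquad\text{and}\qquad W_{10}W_{10}^*\le C\delta A .
\]
\end{itemize}
The constants in 1) and 3) depend on $H$ only through $H_{00}$.
\end{lem}

\begin{proof}
1) By \eqref{eq:pinch}, $\fF-\delta\le D^0(\alpha')-\Psi(W_{11})$. Since $D^0\le\fF$ and $\Psi\ge0$, we get $\Psi(W_{11})\le\delta$ and $D^0(\alpha')\ge\fF-\delta$. Lemma~\ref{lem:reduced} then bounds $\alpha'$.

2) Otherwise there are $\alpha_n=\alpha_n'+\beta_n$ with $\gap(\alpha_n)\to0$ and $E_\tau(W_{\alpha_n})_{10}\to0$. By the proof of 1), a subsequence of $(\alpha'_n)$ converges to some $\bar\alpha\in\cM$. Along it,
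\[
E_\tau(\beta_n\cdot\bQ)_{10}\to-E_\tau(W_{\bar\alpha})_{10}.
\]
The image of $\cN$ under a linear map is closed. So $E_\tau(W_{\bar\alpha+\bar\beta})_{10}=0$ for some $\bar\beta\in\cN$. As $\bar\alpha+\bar\beta\in\cM$, this contradicts the definition of $\tau$.

3) Let $\pi=\sum_jp_j\proj{u_j}$ be such a minimizer, where $(u_j)$ is an orthonormal basis of $\cH_0$, and let $p=\min_jp_j>0$. For a unitary $U$, insert $X=U\pi U^*$ in \eqref{eq:legendre}. Since $\Phi(X)=\Phi(\pi)$, formula \eqref{eq:gap} gives
\[
\langle W,U\pi U^*-\pi\rangle\le\delta .
\]
Fix $j$ and a unit vector $\xi\in\cH_1$. For a unit vector $z$ in the plane spanned by $u_j$ and $\xi$, choose $U$ with $Uu_j=z$ and equal to the identity on the orthogonal complement of that plane. Then $U\pi U^*-\pi=p_j(\proj z-\proj{u_j})$. Hence $\mel zWz\le m_j+\delta/p$, where $m_j=\mel{u_j}W{u_j}$. Since $z$ is arbitrary,
\[
\begin{pmatrix}\delta/p&-\mel{u_j}W\xi\\-\mel\xi W{u_j}&m_j+\delta/p-\mel\xi W\xi\end{pmatrix}\ge0 .
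\]
By 1), $W_{00}=(W_{\alpha'})_{00}$ is bounded, so we can fix $C_0\ge|m_j|+1/p$. Then $\mel\xi A\xi\ge0$ and $|\mel\xi W{u_j}|^2\le(\delta/p)\mel\xi A\xi$. Summing over $j$ proves the claim.

The last assertion holds because $D^0$, $\fF$ and the set of minimizers involve only $H_{00}$.
\end{proof}

We now pair a near maximizer with the test operators, at a scale $\eta$ determined by its own norm.

\begin{prop}[Main estimate]\label{prop:key}
Suppose that some minimizer has range $\cH_0$. Let $\delta$ be small and $\gap(\alpha)\le\delta$. With $A$ as in Lemma~\ref{lem:near}, set
\[
\eta:=\frac\delta{1+|\alpha|},\qquad T:=\langle A,\Gamma_\eta\rangle\ge0 .
\]
Then
\begin{equation}\label{eq:key1}
\tfrac12T-\langle H_{11},\Gamma_\eta\rangle\le C_1(\delta+\eta^w),
\end{equation}
where $C_1$ does not depend on $H_{11}$. If $\tau<\infty$, we also have
\begin{equation}\label{eq:key2}
\eta^\tau\le C\delta T .
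\end{equation}
\end{prop}

\begin{proof}
We keep the notation of Lemma~\ref{lem:near}. Its item 3) and the bound $\Gamma_\eta\ge c\eta^G$ give
\begin{equation}\label{eq:offdiag}
\|\eta^{G/2}W_{10}\|^2=\Tr_{\cH_1}[\eta^GW_{10}W_{10}^*]\le C\delta T .
\end{equation}
If $\tau<\infty$, the left side is at least $\eta^\tau\|E_\tau W_{10}\|^2$. So \eqref{eq:key2} follows from item 2).

Next apply \eqref{eq:test} to the component $\beta$ of $\alpha$. We have $\eta|\beta|\le\delta$ and
\[
(\beta\cdot\bQ)_{10}=W_{10}-(W_{\alpha'})_{10},\qquad(\beta\cdot\bQ)_{11}=C_0\Id-A+H_{11}-(\alpha'\cdot\bQ)_{11}.
\]
Therefore
\[
T-\langle H_{11},\Gamma_\eta\rangle\le\delta+2\langle W_{10},Z_\eta\rangle-2\langle(W_{\alpha'})_{10},Z_\eta\rangle+\langle C_0\Id-(\alpha'\cdot\bQ)_{11},\Gamma_\eta\rangle .
\]
The last two terms are at most $C\eta^w$, because $\alpha'$ is bounded and $\|Z_\eta\|+\|\Gamma_\eta\|\le C\eta^w$. By \eqref{eq:offdiag},
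\[
2\langle W_{10},Z_\eta\rangle\le2\|\eta^{G/2}W_{10}\|\,\|\eta^{-G/2}Z_\eta\|\le C\sqrt{\delta T}\le\tfrac12T+C\delta .
\]
This proves \eqref{eq:key1}. None of the constants used for it involves $H_{11}$.
\end{proof}

Since $1+|\alpha|=\delta/\eta$, the lower bound $1+|\alpha|\ge c\Lambda(\delta)$ follows as soon as we know
\begin{equation}\label{eq:goal}
L(\delta)\eta^w\le C\delta\qquad\text{and, if }\tau<\infty,\qquad\eta^{\tau/2}\le C\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item 3) is Proposition~\ref{prop:upper}. Together with \eqref{eq:gap}, it gives 1) when \eqref{eq:slater} fails. When \eqref{eq:slater} holds, $D=D^0$ and 1) is contained in Lemma~\ref{lem:reduced}.

We prove 2). For $\alpha\in\cM$, each minimizer attains the minimum in \eqref{eq:D0}. By \eqref{eq:legendre} it equals $\pi:=\psi'((W_\alpha)_{00})\oplus0$. Now let $\alpha$ be arbitrary. The convex function $f(X)=\Phi(X)-\langle W_\alpha,X\rangle$ is minimized on $\rmH_\ge(\cH)$ at $\sigma=\psi'(W_\alpha)$, and $f(\pi)-f(\sigma)=\gap(\alpha)$. Suppose that $\|\sigma-\pi\|\ge r>0$. The point $X$ of the segment $[\pi,\sigma]$ at distance $r$ from $\pi$ satisfies $f(X)\le f(\pi)$. Hence
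\[
\tfrac12\Phi(\pi)+\tfrac12\Phi(X)-\Phi\big(\tfrac{\pi+X}2\big)=\tfrac12f(\pi)+\tfrac12f(X)-f\big(\tfrac{\pi+X}2\big)\le\gap(\alpha).
\]
As $\psi\in C^1$, both $\varphi$ and $\Phi$ are strictly convex. The left side thus has a positive minimum on the compact set $\{X\ge0:\|X-\pi\|=r\}$. So $\|\sigma-\pi\|<r$ once $\gap(\alpha)$ is small.

We prove 4). In both cases Proposition~\ref{prop:key} applies, in the steep case by Lemma~\ref{lem:reduced}. Let $\gap(\alpha)\le\delta$. From \eqref{eq:key1} and \eqref{eq:blocks} we get
\begin{equation}\label{eq:T}
T\le C(\delta+\eta^w).
\end{equation}

Suppose first that $\varphi$ is steep, and let $\delta<\psi(-1)$. Every eigenvalue $\lambda$ of $W_{11}$ has $\psi(\lambda)\le\delta$, by Lemma~\ref{lem:near}. Thus $\lambda<-1$, and then $\lambda\le-L(\delta)$ by \eqref{eq:L}. It follows that $A\ge L(\delta)\Id$ and $T\ge cL(\delta)\eta^w$. Since $L(\delta)\to\infty$, the term $C\eta^w$ in \eqref{eq:T} is at most $T/2$ for small $\delta$. We conclude that
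\[
cL(\delta)\eta^w\le T\le C\delta .
\]
Together with \eqref{eq:key2}, this gives \eqref{eq:goal}.

Suppose now that $\varphi$ is not steep and $\tau\le2w$. Then $\eta^w\le\eta^{\tau/2}$, and \eqref{eq:key2} and \eqref{eq:T} give $\eta^\tau\le C\delta(\delta+\eta^{\tau/2})$. Hence $\eta^w\le\eta^{\tau/2}\le C\delta$. As $L$ is bounded, \eqref{eq:goal} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
If $t<\tau_*$, any $\alpha\in\cM$ can be translated by an element of $\cN$ so that $E_t(W_\alpha)_{10}=0$. Hence $\tau\ge\tau_*$, and the upper bound follows from Theorem~\ref{thm:main}.

We construct $H$ one block at a time. First let $H_{00}=-g(\pi_0|_{\cH_0})$, where $g$ is the right derivative of $\varphi$ on $(0,\infty)$. Then $\pi_0$ attains the maximum in \eqref{eq:legendre} for $W=-H_{00}$. It is therefore a minimizer of \eqref{eq:primal}, and its range is $\cH_0$. This choice fixes $\cM$.

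If $\tau_*=\infty$, let $H_{10}=0$. Otherwise take $B$ as in the definition of $\tau_*$, for $t=\tau_*$, and let $H_{10}=sB$. The distance of $sB$ from the subspace $\{E_{\tau_*}(\beta\cdot\bQ)_{10}:\beta\in\cN\}$ tends to infinity with $s$, whereas $\cM\cap\cN^\perp$ is compact. So for large $s$ we have $E_{\tau_*}(W_\alpha)_{10}\ne0$ for all $\alpha\in\cM$. In both cases $\tau=\tau_*$.

The constant $C_1$ in \eqref{eq:key1} is now determined. Let $H_{11}=-\lambda\Id$, with $\lambda$ so large that $\lambda\Tr\Gamma_\eta\ge(C_1+1)\eta^w$ for small $\eta$. Then \eqref{eq:key1} gives $\frac12T+\eta^w\le C_1\delta$. If $\varphi$ is not steep, this and \eqref{eq:key2} imply \eqref{eq:goal}. If $\varphi$ is steep, the lower bound is part of Theorem~\ref{thm:main}.

Finally, a maximizer exists if and only if $R$ is bounded. The function $\Lambda_{w,\tau_*}$ is bounded near $0$ if and only if $L$ is bounded, $w=1$ and $\tau_*=\infty$.
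\end{proof}

\begin{rem}[Steepness is needed for a lower bound valid for all $H$]\label{rem:nonsteep}
Let $\ell=\varphi'(0^+)$ be finite, so that $\psi=0$ on $(-\infty,\ell]$. On $\mathbb C^3$ with basis $e_0,e_1,e_2$, impose $\Tr\pi=1$ and $\mel{e_2}\pi{e_2}=0$. Take $s\in\partial\varphi(1)$ and
\[
-H=\begin{pmatrix}s&0&0\\0&\ell-1&1\\0&1&\ell-1\end{pmatrix}.
\]
Here $w=\tau=1$, because the observables are diagonal and $H_{10}\neq0$. Nevertheless $D(0)=-\psi(s)=F(\proj{e_0})$, so $R\equiv1$.
\end{rem}

\section{Possible orders of growth}\label{sec:range}

All the exponents are realized by one family of constraints. It is a variation on Sturm's example of large singularity degree \cite{Sturm}.

\begin{exam}\label{ex:chain}
Let $p\ge1$ and $n\ge2p$ be integers. Let $\cH$ have the orthonormal basis $e_0,e_p,e_{p+1},\dots,e_n$, and write $\pi(i,j)=\mel{e_i}\pi{e_j}$. Impose
\begin{equation}\label{eq:chain}
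\begin{gathered}
\Tr\pi=1,\qquad\pi(n,n)=0,\qquad\pi(p,p)=\re\pi(0,2p),\\
\pi(j,j)=\re\pi(j-1,j+1)\quad\text{for }p<j<n.
\end{gathered}
\end{equation}
The observables are real matrices, $Q_0=\Id$, and $\proj{e_0}$ is admissible. We claim that
\begin{equation}\label{eq:Gchain}
Ge_j=\tfrac jn\,e_j\qquad\text{for }j=0,p,\dots,n .
\end{equation}

Let $v$ be as in the proof of Proposition~\ref{prop:weights}, and put $u_j=v(e_j)-j/n$. For $X\ge0$ we have $|X(i,j)|^2\le X(i,i)X(j,j)$. Since $0\le v(e_j)\le1$, the constraints imply
\[
u_n=0,\qquad u_p\ge\tfrac12u_{2p},\qquad u_j\ge\tfrac12(u_{j-1}+u_{j+1})\quad\text{for }p<j<n .
\]
The sequence $u_p,\dots,u_n$ is concave. If its minimum were negative, it would equal $u_p$, and $u_p\ge u_{2p}/2\ge u_p/2$ would be a contradiction. Thus $v(e_j)\ge j/n$. Consequently $v(\xi)\ge j/n$ when the first nonzero coordinate of $\xi$ has index $j$.

For the reverse inequality, let $x=e_0+\sum_{j=p}^ns^je_j$ with $s>0$ small. The state $\proj x/|x|^2$ satisfies all the constraints except $\pi(n,n)=0$, and it lies in $\Adm_\eta$ for $\eta=s^{2n}$. For $\xi$ as above, $|\langle\xi|x\rangle|^2\asymp s^{2j}$. Hence $v(\xi)=j/n$, which proves \eqref{eq:Gchain}. In particular $\Adm=\{\proj{e_0}\}$ and $w=p/n$.

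We also allow $p=n=1$, keeping only the first two constraints. Then \eqref{eq:Gchain} is immediate.
\end{exam}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $Y=\beta\cdot\bQ\ge0$ have kernel $\cH_0$. Then $\beta\in\cN$ and $Y_{10}=0$, so \eqref{eq:test} gives $c\eta^w\le\langle Y_{11},\Gamma_\eta\rangle\le\eta|\beta|$. Thus $w=1$.

Suppose that there is no such $Y$, and let $\mathcal S=0\oplus\rmH(\cH_1)$. No element of $\cV\cap\mathcal S$ is positive definite on $\cH_1$. By separation, there is a nonzero $\Gamma\in\rmH_\ge(\cH_1)$ with
\[
0\oplus\Gamma\in(\cV\cap\mathcal S)^\perp=\cV^\perp+\mathcal S^\perp .
\]
So some $\Delta\in\cV^\perp$ has $\Delta_{11}=\Gamma$. Taking a Schur complement, we see that
\[
X=\pi_0+s\Delta+Cs^2(0\oplus\Id)
\]
is positive semidefinite for a large $C$ and all small $s>0$. It violates the constraints by $O(s^2)$, while $\Tr X_{11}\ge s\Tr\Gamma$. By \eqref{eq:blocks}, $s\le Cs^{2w}$, and so $w\le1/2$. This proves the first assertion and \eqref{eq:range}.

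For the converse, let $(w,\tau)$ satisfy \eqref{eq:range}. Use Example~\ref{ex:chain} with $p/n=w$, choosing $n$ so that $r=n\tau$ is an integer if $\tau<\infty$. The function $D^0$ depends only on $\alpha_0$. Hence $\cM$ contains a vector $(\alpha_0,0,\dots,0)$, for which $(W_\alpha)_{10}=-H_{10}$. The choice $H=0$ therefore gives the exponent $\infty$. The choice
\[
H=\mathbf i\,\big(|e_r\rangle\langle e_0|-|e_0\rangle\langle e_r|\big)
\]
gives an exponent at least $r/n$. It gives exactly $r/n$, because $\mel{e_r}{W_\alpha}{e_0}$ has imaginary part $-1$ for every $\alpha$.
\end{proof}

\begin{rem}[Comparison with the singularity degree]\label{rem:sturm}
For singularity degree $k$, Sturm's block estimates (see \cite[Fact 2.3]{SWW}) amount to $w\ge2^{1-k}$. For the von Neumann entropy, this information and Proposition~\ref{prop:upper} give $R(\delta)\le C\delta^{1-2^k}$. Now take $p=1$ in Example~\ref{ex:chain}, and compress $\beta\cdot\bQ$, with $\beta\in\cN$, to the span of $e_0,\dots,e_m$. If the result is positive semidefinite, its rows $0,\dots,m-1$ vanish one after the other. So facial reduction removes one dimension per step, and $k=n$. Yet $w=1/n$, and $R(\delta)\le C\delta^{1-2n}$ for every $H$.
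\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:lists}]
1) Here $L\asymp\log(1/\delta)$, and Theorem~\ref{thm:main} gives the formula with $\asymp$ in place of $\sim$. The ratio of $R(\delta)$ to the stated order is definable in the real field with exponentiation, since $\Tr e^W$ is the sum of the exponentials of the eigenvalues of $W$. This structure is o-minimal \cite{Wilkie}, so definable functions are monotone near $0^+$ \cite[Chapter 3]{vdD}. The ratio therefore has a limit $\kappa\in(0,\infty)$.

By \eqref{eq:range}, only the listed orders can appear. The pair $(w,\tau)=(1/(1+a),\infty)$ gives $\delta^{-a}\log^{1+a}(1/\delta)$, for $a=0$ and for rational $a\ge1$. The order $\delta^{-1}$ comes from $w=\tau=1$. For $a>1$, the order $\delta^{-a}$ comes from $\tau=2/(1+a)$ and $w=\min\{\tau,1/2\}$.

2) Now $R$ is semialgebraic and at least $1$. So $R\sim\kappa\delta^{-a}$ with $a\ge0$ rational, and Theorem~\ref{thm:main} bounds $a$. The pair $(1,\infty)$ gives $a=0$. For $a\ge1$ we use the pairs with $\tau<2w$ chosen above. The lower bound of Theorem~\ref{thm:main} applies to them, since the only admissible state in Example~\ref{ex:chain} has range $\cH_0$.

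It remains to treat $0<a<1$. Rescaling $H$ and $\alpha$, we may take $\eps=1$. Write $1+a=n/m$ with $n=2p$, so that $p<m<n$. In Example~\ref{ex:chain} put $K=\proj{e_m}$ and $H=-\pi_0-K$. Then
\[
F(X)=\tfrac12\|X-\pi_0\|^2-X(m,m)-\tfrac12,\qquad\fF=-\tfrac12 .
\]
By \eqref{eq:Gchain}, $\langle K,X\rangle\le\delta$ on $\Adm_\eta$ for $\eta=c\delta^{n/m}$. Lemma~\ref{lem:major} gives $\gamma$ with $|\gamma|\le C\delta^{-a}$, $\gamma\cdot\bq\le\delta$ and $W_{-\gamma}\le\pi_0$. As $\Psi(\pi_0)=1/2$, we get $\gap(-\gamma)\le\delta$. Thus $R(\delta)\le C\delta^{-a}$.

For the lower bound, let $y=\sum_{j=p}^ns^je_j$ and $z=e_0+s^ne_n$. Let $X$ be $\proj y+\proj z$ divided by its trace. It satisfies all of \eqref{eq:chain} except for $0<X(n,n)\le2s^{2n}$. Moreover $\|X-\pi_0\|\le Cs^n$ and $X(m,m)\ge s^{2m}/2$ for small $s$. By \eqref{eq:legendre}, $D(\alpha)\le F(X)+2s^{2n}|\alpha|$, and hence
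\[
\gap(\alpha)\ge\tfrac12s^{2m}-Cs^{2n}(1+|\alpha|).
\]
The choice $s^{2m}=4\delta$ gives $R(\delta)\ge c\delta^{-a}$.
\end{proof}

\section{Computational consequences}\label{sec:appl}

Consider gradient ascent on the dual functional: $\alpha^0=0$ and $\alpha^{k+1}=\alpha^k+h\nabla D_\eps(\alpha^k)$. Let $n(\delta)$ be the first $k$ with $D_\eps(\alpha^k)\ge\fF_\eps-\delta$. The familiar bound $n(\delta)=O(1/\delta)$ presupposes that a maximizer exists.

\begin{prop}[Number of gradient steps]\label{prop:gradient}
Assume \eqref{eq:ass} with $\varphi(z)=z\log z$ or $\varphi(z)=z^2/2$, and suppose that $R$ is not $O(\log(1/\delta))$. For every sufficiently small fixed $h>0$,
\[
n(\delta)\asymp R(\delta)^2/\delta\qquad\text{as }\delta\to0,
\]
with constants that also depend on $h$. For the von Neumann entropy this is at least $c\delta^{-3}$.
\end{prop}

\begin{proof}
We normalize as in Section~\ref{sec:prelim}. If $\lambda$ is the largest eigenvalue of $W_\alpha$, then $D(\alpha)\le C+\lambda\Tr\pi_0-\psi(\lambda)$. So $W_\alpha$ is bounded above on the unit neighbourhood of $\{D\ge D(0)\}$. In both cases $\psi'$ is bounded and Lipschitz on left half-lines, hence $\nabla D$ is bounded and Lipschitz on that neighbourhood. For small $h$, induction then gives
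\[
D(\alpha^{k+1})\ge D(\alpha^k)+\tfrac h2|\nabla D(\alpha^k)|^2 .
\]
By this and concavity, every $\gamma\in\R^{M+1}$ satisfies
\[
|\alpha^{k+1}-\gamma|^2\le|\alpha^k-\gamma|^2+2h\big(\gap(\gamma)-\gap(\alpha^{k+1})\big).
\]
Summing over $k$, we obtain the standard inequality
\begin{equation}\label{eq:ga}
|\alpha^n-\gamma|^2+2hn\gap(\alpha^n)\le|\gamma|^2+2hn\gap(\gamma).
\end{equation}

Choosing $\gamma$ that attains $R(\delta/2)$ gives $n(\delta)\le1+R(\delta/2)^2/(h\delta)$. By Corollary~\ref{cor:lists}, $R(\delta/2)\asymp R(\delta)$, and there is a constant $b$ with $R(b\delta)\le R(\delta)/8$ for small $\delta$. Now choose $\gamma$ that attains $R(b\delta)$, and let $n=n(\delta)$. Then \eqref{eq:ga} yields
\[
R(\delta)-1\le|\alpha^n|\le2|\gamma|+\sqrt{2hnb\delta}\le\tfrac14R(\delta)+\sqrt{2hnb\delta},
\]
which gives the lower bound.
\end{proof}

\subsection{Quantum state tomography}

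Suppose that $H=0$ and $Q_0=\Id$, that $d\ge2$, and that the data admit exactly one state, which is pure. Then $D^0_\eps$ depends only on the scalar $(\alpha\cdot\bQ)_{00}$. So $\cM$ contains a vector $(\alpha_0,0,\dots,0)$, and $\tau=\infty$. For the von Neumann entropy, $R$ is therefore logarithmic if the singularity degree is one. Otherwise $R(\delta)\ge c\,\delta^{-1}\log^2(1/\delta)$.

A Hamiltonian can change the order, even on one qubit. Prescribe the values $1,0,1$ for $\Id$ and the Pauli matrices $\sigma_x,\sigma_z$, and let $H=t\sigma_y$. The operator $\Id-\sigma_z$ shows that $w=1$. We have $\tau=\infty$ for $t=0$, and $\tau=1$ for $t\ne0$. Accordingly, the order of $R$ jumps from $\log(1/\delta)$ to $1/\delta$.

\subsection{Quantum optimal transport}

Let $\cH$ be a tensor product of two spaces, and prescribe the two marginals $\rho,\sigma$, at least one of them singular. Here $\cV=\{U\otimes\Id+\Id\otimes V\}$, with $U,V$ Hermitian. Let $P_\rho,P_\sigma$ be the support projections, and put $P=P_\rho\otimes P_\sigma$.

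\begin{cor}[Singular marginals]
Let $\varphi$ satisfy \eqref{eq:ass} and be steep. If $(\Id-P)(H-S)P=0$ for some $S\in\cV$, then for small $\delta$
\[
cL(\delta)\le R(\delta)\le CL(\delta/d).
\]
Otherwise $c\,(L(\delta)+1/\delta)\le R(\delta)\le C\,(L(\delta/d)+1/\delta)$.
\end{cor}

\begin{proof}
The operator $(\Id-P_\rho)\otimes\Id+\Id\otimes(\Id-P_\sigma)\ge0$ belongs to $\cV$. It has kernel $\ran P$, and its expectation vanishes in every admissible state. Since $\rho\otimes\sigma$ is admissible, $\cH_0=\ran P$. By Theorem~\ref{thm:range}, $w=1$ and $\tau\in\{1,\infty\}$.

Given $S=U\otimes\Id+\Id\otimes V$, remove the diagonal blocks of $U$ and $V$ with respect to $P_\rho$ and $P_\sigma$. This does not change $S_{10}$, and it makes $S_{00}$ vanish. Hence $\{S_{10}:S\in\cV\}=\{(\beta\cdot\bQ)_{10}:\beta\in\cN\}$. As $\cM$ is invariant under $\cN$, we have $\tau=\infty$ exactly when $H_{10}$ lies in this space. Theorem~\ref{thm:main} now gives both estimates.
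\end{proof}

Which of the two cases occurs depends only on $H$ and on the supports of the marginals.

\end{document}
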